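# Halfspaces with Short Teaching Sequences Are Hard to Teach

Claude

*Autonomous unpublished manuscript*

Keywords: computational learning theory, teaching dimension, specification number, threshold functions

## 1 Introduction

In the teaching model of Goldman and Kearns [4] and Shinohara and Miyano [15], a teacher who knows the target concept must supply labeled examples which rule out every other concept in the class. A class is usually called teachable if polynomially many examples suffice. This criterion ignores the work of finding the examples, and it is natural to ask whether anything is lost by ignoring it.

Earlier hardness results do not decide the matter. When the class is given as a table, a *shortest* teaching sequence is NP-hard to find [4, 15], but greedy set cover finds a nearly shortest one. Servedio [14] proved that the optimal length is NP-hard to compute for intersections of two halfspaces. His reduction distinguishes between two exponential lengths, in a class whose teaching dimension is exponential. He therefore asked for a natural class which has polynomial teaching dimension and for which teaching sequences are nevertheless hard to construct.

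We show that the halfspaces which need the *fewest* examples form such a class. Anthony, Brightwell and Shawe-Taylor [2] proved that at least $n+1$ examples are needed to specify any halfspace over $\{0,1\}^n$, and began the study of the class $M_n$ of halfspaces for which $n+1$ suffice. They showed that $M_n$ contains the nested (linear read-once) functions of all $n$ variables. Lozin et al. [11] found other members, and subsequent work [1, 12] has sought to describe $M_n$ through operations which add one variable at a time. Our results are as follows; throughout, a teacher is given the weights of the target in binary.

- Although $M_n$ has teaching dimension at most $n+1$, no polynomial-time algorithm constructs teaching sequences for it, of any length, unless P = NP. Under the Exponential Time Hypothesis no algorithm does so in time $2^{o(n)}$. Both statements extend to the collusion-free teachers of Goldman and Mathias [5].
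- It is coNP-complete to decide whether $n+1$ given examples specify a halfspace.
- It is $\mathrm{P}^{\mathrm{NP}}$-complete to decide whether a given halfspace lies in $M_n$. Moreover $|M_n| = 2^{\Theta(n^2)}$ for $n$ divisible by 4, and every halfspace is obtained from a member of some $M_n$ by substituting literals and constants.
- With probability $1-O(1/n)$, a halfspace with Gaussian weights is specified by $n^6$ examples, and every teaching sequence for it contains the optimal solution of a random number partitioning problem.

Section 2 develops a method for building members of $M_n$, and Section 3 applies it to prove the worst-case hardness results. Section 4, which is independent of these, treats Gaussian weights.

### 1.1 Definitions

A *teaching sequence* for a concept $f$ in a class $C$ is a sequence of labeled instances with which $f$, and no other member of $C$, is consistent. The *teaching dimension* $TD(C)$ is the least $\ell$ such that each member of $C$ has a teaching sequence of length at most $\ell$.

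A *halfspace* is a function $f:\{0,1\}^n\to\{0,1\}$ such that $f(x)=1$ iff $w\cdot x\ge\theta$, for some real $w$ and $\theta$. These may always be taken to be integers of $O(n\log n)$ bits [13]. We write $H_n$ for the class of halfspaces. The *specification number* $\sigma(f)$ is the length of a shortest teaching sequence for $f$ in $H_n$. An instance is *essential* for $f$ if changing its label, and no other, gives a halfspace. Every teaching sequence for $f$ in $H_n$ must include all essential instances. We use two facts from [2]: the essential instances of $f$ themselves form a teaching sequence, and $\sigma(f)\ge n+1$.

Let $H_n(\ell)=\{f\in H_n:\sigma(f)\le \ell\}$, so that $M_n=H_n(n+1)$. Clearly $TD(H_n(\ell))\le\ell$. Since the average of $\sigma$ over $H_n$ is linear in $n$ (see [1, 17]), the class $H_n(n^2)$ already contains almost every halfspace.

A *teacher* for $C$ is an algorithm which takes integer weights and a threshold for some $f\in C$ and outputs a sequence $T(f)$ of instances labeled by $f$. Nothing is required of it on other inputs. Following Kirkpatrick, Simon and Zilles [9], we call the teacher *non-clashing* if any two distinct $f,g\in C$ disagree on some instance of $T(f)$ or $T(g)$. A teacher which outputs teaching sequences is non-clashing. So is the teacher in any Goldman-Mathias pair, since the learner in such a pair must identify $f$ from every correctly labeled superset of $T(f)$.

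## 2 Halfspaces with Minimum Specification Number

A halfspace has $n+1$ parameters, so a member of $M_n$ can spend only one example on each of them. We first translate this accounting problem into one about comparisons between subset sums.

### 2.1 Systems of comparisons

For $u\in R^m$ and $B\subseteq[m]$ write $u(B)=\sum_{i\in B}u_i$. A *comparison* is a triple $(A,B^-,B^+)$, where $A$ is a proper subset of $[m]$ and $B^-,B^+\subseteq A$. The vector $u$ *satisfies* it if $u(B^-)<u(B^+)$. The comparison is *sharp* at $u$ if, in addition, each other subset $B$ of $A$ is either *below* it, meaning $u(B)<u(B^-)$, or *above* it, meaning $u(B)>u(B^+)$.

A *system* is a list of exactly $m$ comparisons $(A_j,B_j^-,B_j^+)$ on $m$ unknowns, and a *solution* is a vector which satisfies all of them. A solution is *good* if its entries are positive and every comparison is sharp at it. A system is *rigid* if it has a solution and all of its solutions are good.

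From a system we build $n+1$ examples over $n=4m$ variables, named $p_1,q_1,\dots,p_m,q_m$ and $y_1,\dots,y_{2m}$. An instance is written $(x,y)$, where $x$ assigns the $p_i$ and $q_i$. Any weight vector, together with a threshold $\theta$, can be put in the form

$$\text{weight}(p_i)=h_i,\qquad \text{weight}(q_i)=h_i+u_i,\qquad \text{weight}(y_j)=\theta-\theta_j .$$

Let $W(x)$ be the total weight of $x$, and let $e_j$ be the $j$th unit vector. The instance $(x,e_j)$ is positive iff $W(x)\ge\theta_j$.

For $B\subseteq A$, let $x(A,B)$ set $q_i=1$ for $i\in B$, set $p_i=1$ for $i\in A\setminus B$, and set all other variables to 0. Its weight is $h(A)+u(B)$. We define $2m$ pairs $x_j^-,x_j^+$.

- For $j\le m$, let $x_j^\pm=x(A_j,B_j^\pm)$.
- For $j=m+i$, the variables set to 1 by $x_j^-$ are the $p_l$ with $l<i$ and the $q_l$ with $l\ne i$. Those set to 1 by $x_j^+$ are the $p_l$ with $l\ge i$.

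The *sample* $E$ of the system consists of the $2m$ negative examples $(x_j^-,e_j)$, the $2m$ positive examples $(x_j^+,e_j)$, and the negative example $(\mathbf 1,\mathbf 0)$. Parameters are consistent with $E$ exactly when

$$W(x_j^-)<\theta_j\le W(x_j^+)\ \text{ for all } j,\qquad \theta>W(\mathbf 1). \tag{1}$$

For $j\le m$ the inequalities $W(x_j^-)<W(x_j^+)$ say that $u$ is a solution. For $j=m+i$ they say that

$$h_i>2\sum_{l<i}h_l+\sum_{l\ne i}u_l . \tag{2}$$

Conversely, any solution $u$ extends to parameters consistent with $E$: choose $h_1,\dots,h_m$ in turn to satisfy (2), and then choose the thresholds to satisfy (1).

**Lemma 1** *Let $f$ be given by parameters which are consistent with $E$ and for which $u$ is good. Then*

*(a) $f$ is determined by the sets $A_j$ together with the families $\{B\subseteq A_j: u(B)\ge u(B_j^+)\}$, and the $j$th family affects only the labels of the instances $(x(A_j,B),e_j)$;*

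*(b) all $n+1$ instances of $E$ are essential for $f$.*

**Proof:** By (2) and induction every $h_i$ is positive. Call $(p_i+q_i)_{i\le m}$ the *digits* of $x$, and order digit vectors as base-3 numbers with position $m$ most significant. We claim that $W(x)<W(x')$ whenever $x$ has smaller digits than $x'$. Let $i$ be the highest position where the digits differ. Position $i$ favors $x'$ by at least $h_i$. A position $l>i$ favors $x$ by at most $u_l$, and a position $l<i$ favors $x$ by at most $2h_l+u_l$. The claim now follows from (2).

Next we show that for each $j$, every $x\ne x_j^\pm$ is strictly lighter than $x_j^-$ or strictly heavier than $x_j^+$. If $j\le m$ then $x_j^-$ and $x_j^+$ have the same digits. The assignments with these digits are the $x(A_j,B)$, to which sharpness applies, and the claim handles all others. If $j=m+i$ then the digit vectors of $x_j^-$ and $x_j^+$ are consecutive. Furthermore $x_j^-$ is the unique heaviest assignment with its digits, and $x_j^+$ is the unique lightest with its digits. Thus the label of $(x,e_j)$ can be read from the digits of $x$, unless $j\le m$ and $x=x(A_j,B)$, in which case it is given by the $j$th family.

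We also have $W(x_j^+)\le h([m])$ for all $j$. This is clear for $j>m$. For $j\le m$ pick $i\notin A_j$ and note that $u(B_j^+)<h_i$ by (2). Since $W(\mathbf 1)=2h([m])+u([m])$, we obtain

$$\theta_j\le W(x_j^+)<W(\mathbf 1)/2<\theta/2. \tag{3}$$

Each $y_j$ therefore has weight greater than $\theta/2$, so $f=1$ whenever $y$ has at least two 1s. When $y=\mathbf 0$ we have $f=0$, because $W(x)\le W(\mathbf 1)<\theta$. This proves (a).

For (b), lowering $\theta_j$ to $W(x_j^-)$ changes only the label of $(x_j^-,e_j)$. Raising $\theta_j$ slightly above $W(x_j^+)$ changes only that of $(x_j^+,e_j)$. Lowering $\theta$ to $W(\mathbf 1)$ with all $\theta_j$ fixed changes only that of $(\mathbf 1,\mathbf 0)$. In each case (3) shows that the weights of the $y_j$ stay above $\theta/2$. ■

**Lemma 2** *If a system is rigid, then exactly one halfspace is consistent with its sample $E$. This halfspace lies in $M_{4m}$, and its essential instances are those of $E$.*

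**Proof:** Consistent parameters exist, and their vector $u$ is always good. The set of solutions is convex. For a fixed $B\subseteq A_j$ other than $B_j^\pm$, being below and being above the $j$th comparison are disjoint open conditions which cover this set, so the same one holds throughout. By Lemma 1(a) all consistent parameters define the same function. The rest follows from Lemma 1(b). ■

From now on we write a comparison as an inequality. Unless otherwise stated, $A$ is the set of unknowns which appear in it. A comparison of the form $u_i>u(B)$ with $i\notin B$ is sharp at every positive vector which satisfies it, since proper subsets of $B$ are below it and proper supersets of $\{i\}$ are above it. This observation already yields many members of $M_n$.

**Theorem 3** *For $n$ divisible by 4 we have $2^{n^2/32-O(n)}\le|M_n|\le 2^{O(n^2)}$.*

**Proof:** Let $m=n/4\ge2$. Choose any sets $B_i\subseteq[i-1]$ with $B_m\ne[m-1]$, and take the comparisons $u_i>u(B_i)$. Every solution is positive by induction, so the system is rigid. By Lemma 2, different choices give halfspaces with different essential instances. There are at least $2^{\binom m2-1}$ choices. The upper bound holds for all of $H_n$ [13]. ■

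Thus $M_n$ cannot be generated by extension operations which offer only polynomially many choices for each new variable. Even with renaming and negation of variables, these produce only $2^{O(n\log n)}$ functions.

### 2.2 Embedding a knapsack

Let $\alpha=(\alpha_0,\dots,\alpha_k)$, with $k\ge1$, be positive integers whose $2^{k+1}$ subset sums are distinct, and let $Q$ be their total. A *cut* is a number $\tau\in(0,Q)$ such that $\tau-1/2$ is an integer. Given a cut, let $z^-\in\{0,1\}^{k+1}$ maximize $\alpha\cdot z$ subject to $\alpha\cdot z<\tau$, and let $z^+$ minimize $\alpha\cdot z$ subject to $\alpha\cdot z>\tau$. The next lemma makes $z^-$ and $z^+$ into essential instances without having to find them.

**Lemma 4** *Given $\alpha$, one can compute in polynomial time an integer $n=O(k+\log Q)$, a set $E_0$ of $n-1$ labeled instances, and an injection $\phi:\{0,1\}^{k+1}\to\{0,1\}^n$ whose coordinates are literals and constants. Given also a cut $\tau$, one can compute in polynomial time a halfspace $f_\tau$ consistent with $E_0$. These have the following properties.*

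*(a) $f_\tau(\phi(z))=1$ iff $\alpha\cdot z>\tau$, and outside the image of $\phi$ the function $f_\tau$ does not depend on $\tau$.*

*(b) If $z_0^-=0$ and $z_0^+=1$, then $E_0$ together with $\langle\phi(z^-),0\rangle$ and $\langle\phi(z^+),1\rangle$ is a teaching sequence for $f_\tau$ in $H_n$, so $f_\tau\in M_n$.*

*(c) In all other cases $f_\tau\notin M_n$.*

**Proof:** The plan is to compute multiples of a unit $\delta$ by additions. We can afford only one inequality for each addition, so each may err in one direction. A single final comparison then bounds all of the relevant errors at once.

*The system.* Let $J$ be least such that $2^J>Q$, and let $L=2J$. Since $Q\ge3$ we have $Q\le2^L/4$. Put
$$R=2^L-\alpha_0-2^J(\alpha_1+\dots+\alpha_k),$$
so that $0<R<2^L$. For an integer $0<r<2^L$, let $b[r]$ denote the sum of the unknowns $b_j$ over the positions $j$ of the 1s in the binary expansion of $r$.

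Apart from $\delta$, each unknown is introduced by one *defining* comparison:

$$
\begin{aligned}
b_j&>\delta+b_0+\dots+b_{j-1} &&(0\le j<L),\\
a_i&>b[\alpha_i] &&(1\le i\le k),\\
t_j&>a_1+\dots+a_k+t_0+\dots+t_{j-1} &&(0\le j\le J),\\
U&>t_J+b[R],\\
c_j'&<c_j,\qquad c_{j+1}<c_j+c_j' &&(0\le j<L).
\end{aligned}
$$

Here $c_0$ is another name for $\delta$, and we write $V$ for $c_L$. For $z\in\{0,1\}^{k+1}$, let $B(z)$ contain the $a_i$ with $z_i=1$, together with $U$ if $z_0=0$ and $V$ if $z_0=1$. The last comparison is

$$(A,B(z^-),B(z^+)),\qquad A=\{a_1,\dots,a_k,U,V\}.$$

There are $m=k+7J+3$ unknowns and equally many comparisons, and we set $n=4m$. Define $\phi(z)=(x(A,B(z)),e_m)$. Let $E$ be the sample of the system, and let $E_0$ be $E$ without the examples $\phi(z^\pm)$. Neither $\phi$ nor $E_0$ depends on $\tau$.

*The halfspace.* Let $u^0$ be the vector obtained by setting $\delta=1$ and treating the defining comparisons as equations. Its entries are positive integers. They include $a_i=\alpha_i$, $U=2^L-\alpha_0$ and $c_j=2^j$, so
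$$u^0(B(z))=2^L-\alpha_0+\alpha\cdot z .$$
Subsets of $A$ containing neither $U$ nor $V$ have smaller sums than all of these, and subsets containing both have larger sums.

Now set $\delta=\Delta$ and make every defining comparison hold with a difference of exactly 1. The result is $u^*=\Delta u^0+s$, where $s$ is an integer vector with $O(L)$-bit entries which does not depend on $\Delta$. Take $\Delta=8\|s\|_1$. Then every subset sum of $u^*$ is within $\Delta/8$ of the corresponding sum of $\Delta u^0$. Hence $u^*$ is positive, the last comparison is sharp at $u^*$, and $c_{j+1}>c_j$ for all $j$.

We note that

(∗) all defining comparisons are sharp at any positive solution with $c_{j+1}>c_j$ for all $j$.

Only $c_{j+1}<c_j+c_j'$ is not covered by the observation before Theorem 3. For this comparison, $c_{j+1}>c_j>c_j'$ puts the other two singletons below it and the other two pairs above it. So $u^*$ is good.

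Define $f_\tau$ by taking $u=u^*$, making (2) hold with a difference of 1, and setting $\theta=W(\mathbf 1)+1$. For $j\ne m$ set $\theta_j=W(x_j^+)$, and set
$$\theta_m=h(A)+\Delta(2^L-\alpha_0+\tau).$$
These are integers of $O(n)$ bits which can be computed without knowing $z^\pm$. They satisfy (1), and (a) follows from the estimates above and Lemma 1(a).

*Proof of (b).* By Lemma 2 it suffices to show that an arbitrary solution $u$ is good. We make no assumption yet about signs. Induction gives $b_j>2^j\delta$, and so $a_i>\alpha_i\delta$. Let
$$\varepsilon=\sum_{i=1}^k(a_i-\alpha_i\delta)>0 .$$
Induction also gives $t_j>2^j(a_1+\dots+a_k)$, and therefore
$$U=(2^L-\alpha_0)\delta+\nu'\quad\text{with}\quad \nu'>2^J\varepsilon .$$
Since $c_{j+1}<2c_j$, the sequence $c_j/2^j$ is decreasing, and so $V=2^L\delta-\nu$ with $\nu>0$. Consequently

$$u(B(z))=(2^L-\alpha_0+\alpha\cdot z)\,\delta+\varepsilon(z)+\begin{cases}\nu'&\text{if }z_0=0,\\-\nu&\text{if }z_0=1,\end{cases} \tag{4}$$

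where $0\le\varepsilon(z)\le\varepsilon$.

Let $\gamma=\alpha\cdot z^+-\alpha\cdot z^-$, so $1\le\gamma\le Q$. Because $z_0^-=0$ and $z_0^+=1$, the last comparison and (4) give

$$(2^J-1)\varepsilon+\nu<\gamma\delta .$$

It follows that $\delta>0$, that $\varepsilon<\delta$, and that $\nu<2^L\delta/4$. The last bound gives $\frac34 2^j\delta<c_j\le2^j\delta$ for all $j$. Hence $c_{j+1}>c_j$ and $c_j'>c_{j+1}-c_j>0$. All unknowns are thus positive, and the defining comparisons are sharp by (∗).

It remains to check the last comparison. Suppose $\alpha\cdot z<\alpha\cdot z^-$. The final term of (4) takes its larger value at $z^-$, so $u(B(z^-))-u(B(z))\ge\delta-\varepsilon>0$. Suppose instead that $\alpha\cdot z>\alpha\cdot z^+$. The final term takes its smaller value at $z^+$, so $u(B(z))-u(B(z^+))\ge\delta-\varepsilon>0$. Finally $U>a_1+\dots+a_k$, so subsets of $A$ with neither $U$ nor $V$ are below the comparison and subsets with both are above it.

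*Proof of (c).* In these cases $U\in B(z^-)$ implies $U\in B(z^+)$. Starting from $u^*$ we may therefore increase $U$ without limit and still have a solution. Increase it until $u(B(\mathbf 0))>u(B(\mathbf 1))$, and extend this solution to a halfspace consistent with $E$. That halfspace cannot label $\phi(\mathbf 0)$ negative and $\phi(\mathbf 1)$ positive, as $f_\tau$ does. So $E$ is not a teaching sequence for $f_\tau$. By Lemma 1(b) every teaching sequence for $f_\tau$ contains $E$, and hence $\sigma(f_\tau)\ge n+2$. ■

**Theorem 5** *Every halfspace on $k$ variables is obtained from a member of $M_n$, with $n=O(k\log k)$, by substituting literals and constants for its variables.*

**Proof:** Let $g$ be the halfspace, which we may assume is not constant. After negating variables it has nonnegative integer weights $w_i$ of $O(k\log k)$ bits. Take $\alpha_0=1$ and $\alpha_i=2(2^kw_i+2^{i-1})$. The subset sums are distinct, and $\alpha_1,\dots,\alpha_k$ are also weights for $g$. Let $\tau$ exceed the largest weight of a negative instance of $g$ by $1/2$. Then $\alpha\cdot z^\pm=\tau\pm1/2$, so $z_0^-=0$ and $z_0^+=1$. Thus $f_\tau\in M_n$, and $g(x)=f_\tau(\phi(0,x))$. ■

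## 3 Hardness of Constructing Teaching Sequences

### 3.1 The main theorem

We begin with an upper bound, which adapts the ray-shooting method of Clarkson [3].

**Lemma 6** *With an NP oracle, the essential instances of a given halfspace can be listed using polynomial time per instance.*

**Proof:** For a parameter vector $v=(w,\theta)$ let $\lambda_x(v)=w\cdot x-\theta$. Let $v_0$ represent the target $f$, and let $S$ be the set of essential instances found so far. Since halfspaces have representations of polynomial length, the oracle lets us either confirm that $S$ is a teaching sequence, in which case we stop, or find a representation $v_1$ of a different halfspace which agrees with $f$ on $S$. By scaling and adjusting thresholds we may assume that all $\lambda_x(v_0)$ and $\lambda_x(v_1)$ are nonzero integers and that both vectors are integral.

Add $(\eta,\eta^2,\dots,\eta^{n+1})$ to $v_0$ and move along the segment from $v_0$ to $v_1$. Two instances $x\ne x'$ change label at the same moment only if
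$$\lambda_x(v_0)\lambda_{x'}(v_1)=\lambda_{x'}(v_0)\lambda_x(v_1).$$
As $\lambda_x$ and $\lambda_{x'}$ are linearly independent, this is a nontrivial polynomial equation in $\eta$ whose integer coefficients have polynomial length. A suitable $\eta=2^{-\mathrm{poly}}$ therefore avoids all ties and leaves $f$ unchanged. The first instance to change label is essential and is not in $S$. It can be found by binary search with the oracle. ■

Our lower bounds use the following NP-complete problem.

**SUBSET SUM**

**Instance:** Positive integers $\beta_1,\dots,\beta_k$ and $T\le\beta_1+\dots+\beta_k$.

**Question:** Is there a *solution*, i.e. a zero/one vector $z$ with $\sum_{i=1}^k\beta_iz_i=T$?

**Theorem 7** *Let $\ell(n)\ge n+1$ be any polynomial and let $C=H_n(\ell(n))$, so that $TD(C)\le \ell(n)$. The following are equivalent:*

*(i) teaching sequences for $C$ can be constructed in polynomial time;*

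*(ii) $C$ has a polynomial-time non-clashing teacher;*

*(iii) P = NP.*

*Under the Exponential Time Hypothesis, $C$ has no non-clashing teacher whose running time is $2^{o(n)}$ times a polynomial in the length of its input.*

**Proof:** Clearly (i) implies (ii), and Lemma 6 shows that (iii) implies (i).

Assume (ii). Given an instance of SUBSET SUM, let $N=2^{k+2}$ and define

$$\alpha_0=2^k,\qquad \alpha_i=N\beta_i+2^{i-1}\ \ (1\le i\le k),\qquad \alpha_{k+1}=2^{k+1}.$$

Then $\alpha\cdot z$ equals $N\sum_{i=1}^k\beta_iz_i$ plus the number with binary expansion $z_{k+1}z_0z_k\cdots z_1$, which is less than $N$. In particular the subset sums are distinct. Apply Lemma 4 to the two cuts

$$\tau=NT+2^k-\tfrac12,\qquad \tau'=NT+3\cdot2^k-\tfrac12 .$$

The sums in the interval $[NT,NT+N)$ are exactly those which come from solutions. The four quarters of this interval correspond to $(z_{k+1},z_0)=(0,0),(0,1),(1,0),(1,1)$.

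Suppose a solution exists. Then every quarter contains a subset sum. The cut $\tau$ separates the first quarter from the second, and $\tau'$ separates the third from the fourth. Both cuts therefore have $z_0^-=0$ and $z_0^+=1$, and so $f_\tau$ and $f_{\tau'}$ both lie in $M_n\subseteq C$. By Lemma 4(a) they are distinct, and they disagree only on instances $\phi(z)$ for which $(z_1,\dots,z_k)$ is a solution. A non-clashing teacher must output such an instance for one of the two targets.

To decide SUBSET SUM, run the teacher on $f_\tau$ and $f_{\tau'}$, halting it if it exceeds its time bound, and accept iff some instance in its output yields a solution. This proves (iii).

For the last statement, the standard reduction takes a 3-CNF formula with $r$ variables and clauses in total to $O(r)$ integers of $O(r)$ bits. Lemma 4 then gives $n=O(r)$. The teacher would thus decide 3-SAT in time $2^{o(r)}$, which contradicts the Exponential Time Hypothesis by the sparsification lemma [6]. ■

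Listing the entire truth table takes time $2^{O(n)}$. Under the Exponential Time Hypothesis this is optimal for $M_n$ up to the constant in the exponent, even though $n+1$ of the entries would do.

### 3.2 Verification and recognition

It is also hard to tell whether teaching has succeeded. Note that the input to the following problem contains no large numbers.

**SPECIFYING SEQUENCE**

**Instance:** A sequence of $n+1$ labeled instances over $\{0,1\}^n$.

**Question:** Is exactly one halfspace consistent with the sequence?

**Theorem 8** *SPECIFYING SEQUENCE is coNP-complete.*

**Proof:** Consistency can be tested by linear programming. Non-uniqueness is witnessed by an instance which can be added consistently with either label, so the problem is in coNP.

Given an instance of SUBSET SUM, let $N=2^{k+2}$ and define

$$\alpha_0=N+2,\qquad\alpha_i=4(N\beta_i+2^{i-1})\ \ (1\le i\le k),\qquad\alpha_{k+1}=4NT-1 .$$

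The residue of $\alpha\cdot z$ modulo 4 determines $z_0$ and $z_{k+1}$, and the low-order bits of what remains determine the rest of $z$. So the subset sums are distinct. Let $z'$ select only item $k+1$, and let $z''$ select items $0$ and $k+1$. The reduction outputs $E_0$ together with $\langle\phi(z'),0\rangle$ and $\langle\phi(z''),1\rangle$.

The integers strictly between $\alpha\cdot z'$ and $\alpha\cdot z''$ form the interval $I=[4NT,4NT+N]$. No sum which uses item $k+1$ lies in $I$. Any other sum has the form $4N\sum_{i=1}^k\beta_iz_i+r$ with $0\le r<2N$, and $r<N$ if $z_0=0$. Hence $I$ contains a subset sum iff there is a solution.

If there is no solution, then $z'=z^-$ and $z''=z^+$ for the cut $4NT-\frac12$, and Lemma 4(b) shows that the sequence specifies a halfspace. If there is a solution, then the cuts $4NT-\frac12$ and $4NT+N+\frac12$ give two distinct consistent halfspaces. ■

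**Theorem 9** *Deciding whether a halfspace, given by integer weights, lies in $M_n$ is complete for $\mathrm{P}^{\mathrm{NP}}$.*

**Proof:** For membership, run the algorithm of Lemma 6 until it stops or has produced $n+2$ instances.

By a theorem of Krentel [10], it is $\mathrm{P}^{\mathrm{NP}}$-hard to decide whether a specified variable is false in the lexicographically largest satisfying assignment of a satisfiable 3-CNF formula. The standard reduction to SUBSET SUM has an item for each positive literal, and the restrictions of the solutions to these items are exactly the satisfying assignments. Give these items the highest indices, in order of significance. It is then $\mathrm{P}^{\mathrm{NP}}$-hard to decide, for a solvable instance and an index $j$, whether the solution which maximizes $\sum_i2^iz_i$ has $z_j=0$.

Multiply $T$ and all $\beta_i$ by 4, subtract 1 from $\beta_j$, and add an item $\beta_0=1$. Reducing modulo 4 shows that the new solutions are the old ones extended by $z_0=z_j$. Let $N=2^{k+1}$ and define

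$$\alpha_i=2(N\beta_i+2^i)\ \ (0\le i\le k),\qquad\alpha_{k+1}=2NT-3,\qquad\tau=2N(T+1)-\tfrac32 .$$

Only $\alpha_{k+1}$ is odd, so the subset sums are distinct as before. Also $\alpha_0=2N+2$ is the smallest of $\alpha_0,\dots,\alpha_k$.

Since $\alpha_0+\alpha_{k+1}=\tau+\frac12$, we have $z_0^+=1$. The only sum below $\tau$ which uses item $k+1$ is $2NT-3$, which is less than the sum of any solution. A sum which avoids item $k+1$ is below $\tau$ iff $\sum_{i=0}^k\beta_iz_i\le T$. Hence $z^-$ is the maximizing solution. By Lemma 4, $f_\tau\in M_n$ iff $z_0^-=0$, that is, iff this solution has $z_j=0$. ■

In particular the specification number of a single halfspace is NP-hard to compute, a question raised in [2, 14]. Moreover, unless NP = coNP, there is no characterization of $M_n$ which gives polynomial-time verifiable proofs of membership from the weights.

## 4 Random Halfspaces

The halfspaces of Section 3 are carefully engineered. We now show that random halfspaces also have short teaching sequences which contain the answer to a difficult search problem.

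Let $d=n+1$ and let $w\in R^d$ have independent standard Gaussian entries. Identify an instance $x$ with the pair of sign vectors $\pm\hat x$, where $\hat x=(1,2x_1-1,\dots,2x_n-1)$, and let $f_w(x)=1$ iff $w\cdot\hat x\ge0$. Let $x^*$ be the instance, almost surely unique, which minimizes $|w\cdot\hat x|$. It describes the most nearly equal partition of the numbers $w_1,\dots,w_d$ into two parts.

This distribution weights each halfspace by the volume of its set of representations, so the averages of [1, 2, 17] do not apply to it. We use second moment estimates of the kind introduced for number partitioning by Karmarkar et al. [8].

**Theorem 10** *With probability $1-O(1/n)$, the halfspace $f_w$ lies in $H_n(n^6)$ and every teaching sequence for $f_w$ in $H_n(n^6)$, or in any larger class, contains $x^*$.*

**Proof:** Let $f'$ differ from $f_w$ only at $x^*$. It is a halfspace, obtained by shifting the constant term. It suffices to show that $f_w$ and $f'$ both have specification number at most $n^6$ with the stated probability.

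Let $\mu=d^4$ and $\eta=\mu2^{-d}\sqrt{2\pi d}$. Define
$$X=\{s\in\{\pm1\}^d:0<w\cdot s<\eta\},\qquad X'=\{s\in\{\pm1\}^d:0<w\cdot s\le5d\eta\},$$
and let $K=|X|$. We will show that $X$ has points on both sides of every direction orthogonal to $w$, and deduce that $X'$ is a teaching sequence.

*Moments.* Each $s$ lies in $X$ with probability $\mu2^{-d}(1-O(\eta^2))$, and $s$ and $-s$ never both do. If $s'\ne\pm s$ and $\rho=s\cdot s'/d$, then $1-\rho^2\ge2/d$, and the bivariate Gaussian density gives
$$\Pr[s,s'\in X]=(\mu2^{-d})^2(1-\rho^2)^{-1/2}(1-O(\eta^2)).$$
Now let $\rho$ denote the mean of $d$ independent random signs. Both $\eta$ and $\Pr[|\rho|>1/2]$ are exponentially small. So for any function $\psi$ with $|\psi|\le2d^2$,

$$\mathrm E\sum_{s,s'\in X}\psi(s\cdot s'/d)=\mu\psi(1)+\mu^2\,\mathrm E\Big[\psi(\rho)(1-\rho^2)^{-1/2};\ |\rho|\le\tfrac12\Big]+o(1). \tag{5}$$

In this range $(1-\rho^2)^{-1/2}=1+\rho^2/2+O(\rho^4)$. We also have $\mathrm E\rho^2=1/d$, $\mathrm E\rho^4=3/d^2+O(d^{-3})$ and $\mathrm E\rho^6=O(d^{-3})$. We apply (5) three times.

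- With $\psi=1$, and since $\mathrm EK=\mu-o(1)$, we get $\mathrm{Var}\,K=O(\mu^2/d)$.
- With the odd function $\psi=d\rho$ we get $\mathrm E\|\sum_{s\in X}s\|^2=\mu d+o(1)$.
- With $\psi=d^2\rho^2-d^2/(d-1)$ we have $\mathrm E\psi=-1+O(1/d)$, $\mathrm E[\psi\rho^2/2]=1+O(1/d)$ and $\mathrm E[|\psi|\rho^4]=O(1/d)$. The main terms cancel, so
$$D=\sum_{s,s'\in X}(s\cdot s')^2-\frac{K^2d^2}{d-1}$$
has expectation $O(\mu^2/d)$.

Let $\Pi$ be the orthogonal projection onto $w^\perp$, and let
$$G=\sum_{s\in X}(\Pi s)(\Pi s)^{\mathsf T}-\frac{Kd}{d-1}\,\Pi .$$
If $\|w\|\ge1$ then $\Pi s\cdot\Pi s'$ is within $\eta^2$ of $s\cdot s'$ for all $s,s'\in X$, and expanding the Frobenius norm gives $\|G\|_F^2=D+O(K^2d\eta^2)$. The event $\|w\|<1$ has probability $d^{-\Omega(d)}$, while $|D|\le2d^24^d$ always. Therefore $\mathrm E[\|G\|_F^2;\ \|w\|\ge1]=O(\mu^2/d)$. Finally, $\mathrm E|X'|\le5d\mu$.

By the inequalities of Chebyshev and Markov, with probability $1-O(1/d)$ we have

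$$K\ge\mu/2,\qquad\Big\|\sum_{s\in X}s\Big\|\le K/d,\qquad\|G\|_F\le K/2,\qquad|X'|\le n^6. \tag{6}$$

*Geometry.* Assume (6), with $d$ large, and let $v$ be any unit vector orthogonal to $w$. Over $s\in X$, the average of $(v\cdot s)^2$ is at least $1/2$. Since $|v\cdot s|\le\sqrt d$, the average of $|v\cdot s|$ is at least $1/(2\sqrt d)$. The average of $v\cdot s$ is at most $1/d$, so the average of $\max(0,-v\cdot s)$ is at least $1/(4\sqrt d)-1/(2d)$. A single point contributes at most $\sqrt d/K$ to this average. Hence some $s\in X$ other than $\pm\hat x^*$ satisfies

$$v\cdot s\le-\frac1{5\sqrt d}. \tag{7}$$

Let $g$ be any halfspace which agrees with $f_w$ on the instances of $X'$, except possibly on $x^*$. Represent $g$ by a vector $w'$ which is orthogonal to no sign vector, and write $w'=\lambda w+tv$ with $t\ge0$ and $v$ a unit vector orthogonal to $w$. The point $s$ of (7) has $w'\cdot s>0$, which forces $\lambda>0$ and $t<5\sqrt d\,\lambda\eta$. For any sign vector $s'$ with $w\cdot s'>5d\eta$ we then have
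$$w'\cdot s'\ge\lambda\,w\cdot s'-t\sqrt d>0 .$$
So $g$ agrees with $f_w$ on every instance outside $X'$. The instances of $X'$ include $x^*$. Suitably labeled, they therefore form a teaching sequence in $H_n$ for each of $f_w$ and $f'$. ■

Rounding $w$ to $3d$ binary places changes $f_w$ with only exponentially small probability, so the teacher's input may be taken to be finite. Suppose a polynomial-time algorithm produces a teaching sequence for $f_w$ with probability $\varepsilon$. By scanning its output we find, with probability $\varepsilon-O(1/n)$, a partition of $d$ Gaussian numbers whose two sides differ by at most $2^{-d}\mathrm{poly}(d)$. The differencing method of Karmarkar and Karp [7] achieves only $2^{-\Theta(\log^2d)}$. Vafa and Vaikuntanathan [16] have shown that even $2^{-\log^4d}$ is out of reach in polynomial time, assuming the subexponential hardness of worst-case lattice approximation problems.

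## 5 Discussion

Polynomial teaching dimension does not guarantee an efficient teacher unless P = NP, even for halfspaces which need the least possible number of examples. In the proof of Theorem 7 the teacher can write down $n-1$ of the $n+1$ essential examples at once, and all of the difficulty lies in the remaining two.

Our reductions use weights of $\Theta(n)$ bits. We do not know whether the hardness persists for halfspaces with polynomially bounded weights and polynomial specification number. It would also be interesting to determine the constant in the exponent of Theorem 3, and the true order of the specification number of a Gaussian halfspace, for which the bound $n^6$ is unlikely to be tight.
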